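# First-Order Logic on Nowhere Dense Higher-Order Equational Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite relational structures generated by simply typed recursion schemes that create fresh elements and pass them on as parameters. These structures include the higher-order nested pushdown trees, as well as trees with binders generated by λY-terms. We show that first-order model checking is decidable on all such structures whose Gaifman graph is nowhere dense. One algorithm handles schemes of every order, safe or not, and it needs no bounds witnessing sparsity. Among conditions given by subgraph-closed classes of graphs, this one is optimal: over every such class that is not nowhere dense, some scheme generates a structure interpreting true arithmetic.

The proof rests on a normal form that is independent of schemes. Equip a nowhere dense structure with any tree order in which adjacent elements are comparable. Then every first-order sentence about the structure is equivalent to one, using the order and one auxiliary predicate, whose quantifiers only move away from the root. We obtain no complexity bound for the algorithm.

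## 1. Introduction

Recursive systems of equations are among the oldest finite presentations of infinite structures. Courcelle [1989] proved that graphs defined by hyperedge replacement equations have decidable monadic second-order theories. For trees, one may even allow equations with parameters of higher type. Knapik et al. [2002] proved this for safe recursion schemes, and Ong [2006] for all of them.

The behaviour of a program, however, involves relations that its execution tree does not show. A return belongs to a call, and a variable belongs to a binder. Alur et al. [2006] added edges from calls to returns and found that monadic second-order logic becomes undecidable, already for ordinary pushdown systems. The same happens on Böhm trees with binders [Clairambault and Murawski 2013].

For first-order logic the picture is mixed. Kartzow [2012] introduced nested pushdown trees of higher levels, decided first-order logic on levels 1 and 2, and left the other levels open. Broadbent [2012] showed that first-order logic is undecidable on collapsible pushdown graphs of level 3. This raises a general question: which graphs can a higher-order generator build without losing first-order decidability?

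Kartzow's proof contains a hint. Although a nested pushdown tree may have small diameter, each node has at most $4^l$ *relevant $l$-ancestors*. This is a sparsity property, and for finite graphs the role of sparsity is well understood. First-order model checking is fixed-parameter tractable on every nowhere dense class [Grohe et al. 2017]. Under the usual complexity assumptions, it is tractable on no other subgraph-closed class [Dvořák et al. 2013]. These algorithms traverse their input, so they do not apply to an infinite graph. Nor does sparsity alone imply decidability, since a disjoint union of cycles can encode any set of integers.

In this paper we show that sparsity and higher-order generation together do imply decidability. We consider recursion schemes that create elements and declare tuples of them to be related. Our main result is that **first-order model checking is decidable on all nowhere dense structures generated in this way**. Conversely, over every subgraph-closed class that is not nowhere dense, some generated structure interprets arithmetic. So the boundary of tractability for finite graphs is also the boundary of decidability for these infinite ones, and here no complexity assumption is needed.

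In particular, the theorem covers nested pushdown trees of all levels and every other nested tree that a scheme generates. It also covers all generated graphs that have bounded degree or exclude a minor.

The obstacle is that a scheme cannot compare the elements it has stored. Indeed, equality tests make reachability undecidable for stacks of level 2 [Murawski et al. 2017]. One can still follow finitely many elements by marking them when they are created, but this forces quantifiers to appear in the order of creation. We prove that on nowhere dense structures they can always be arranged in this order.

The proof uses A. Robinson's method of establishing model completeness, and a locality argument in the tradition of Gaifman [1982]. It also uses the familiar fact that few vertices of a nowhere dense graph have large fans onto a given set. The model theory of such graphs goes back to Podewski and Ziegler [1978]; see also Adler and Adler [2014].

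**Outline.** Section 2 fixes notation and recalls the results we use. Section 3 introduces the structures, relates them to known classes, states the main theorems and explains the plan of the proof. Sections 4–6 carry out this plan. Section 7 presents the algorithm and the matching undecidability result. Section 8 lists open problems.

## 2. Preliminaries and Basic Definitions

### 2.1 Formulas and Games

Signatures are finite and relational, with positive arities, unless we add symbols explicitly. First-order formulas are built from atoms, including equalities, by Boolean connectives and blocks $\exists\bar y$. The *depth* of a formula is the nesting depth of its blocks. An *$(n,\ell)$-formula* has depth at most $n$ and blocks of length at most $\ell$.

In given free variables there are only finitely many $(n,\ell)$-formulas up to equivalence. Two tuples satisfy the same ones if and only if Duplicator wins the $n$-round Ehrenfeucht-Fraïssé game in which Spoiler chooses, in each round, up to $\ell$ elements on one side.

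**Theorem 2.1** (Łoś–Tarski; see [Hodges 1993, Section 6.5]). *Let $T$ be a theory. Assume that $\mathfrak M\models\varphi(\bar a)$ implies $\mathfrak N\models\varphi(\bar a)$ whenever $\mathfrak M\subseteq\mathfrak N$ are models of $T$. Then $\varphi$ is equivalent modulo $T$ to an existential formula.*

### 2.2 Nowhere Dense Graphs

A *$(\le r)$-subdivision* of a graph replaces its edges by internally disjoint paths of length at most $r$. In the *exact $r$-subdivision*, all these paths have length $r$. A class of graphs is *nowhere dense* [Nešetřil and Ossona de Mendez 2011] if for every $r$ there is a $t$ such that no member has a $(\le r)$-subdivision of $K_t$ as a subgraph.

The *Gaifman graph* of a structure joins distinct elements that occur together in a tuple of some relation. A structure is *over* a class $\mathcal C$ if all finite subgraphs of its Gaifman graph belong to $\mathcal C$. It is *nowhere dense* if it is over some nowhere dense class.

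**Definition 2.2.** Let $x\notin A$. An *$r$-fan from $x$ onto $A$* consists of one path of length at most $r$ from $x$ to each element of $A$, such that any two of these paths share only $x$. Its *size* is $|A|$.

For $r,k\ge1$, the universal sentence $\mathrm{Sp}(r,k)$ says that for each set $A$ of $k$ vertices, fewer than $k$ vertices have an $r$-fan onto $A$.

**Lemma 2.3.** *In a nowhere dense graph, for every $r$ there is a $k$ such that $\mathrm{Sp}(r,k)$ holds.*

*Proof.* Choose $t$ such that the graph contains no $(\le 2r)$-subdivision of $K_t$. We show that the number of vertices with an $r$-fan onto a set $A$ of size $t$ is bounded by some $m$ independent of $A$. Then $k=\max(t,m+1)$ is as required.

Suppose there is no such bound, and choose one fan for each of very many centres. Each fan has at most $tr+1$ vertices. By the sunflower lemma [Erdős and Rado 1960], we find as many fans as we wish whose vertex sets pairwise intersect in the same set $Z\supseteq A$. Discard the at most $tr+1$ fans whose centre lies in $Z$. In the others, cut every path at its first vertex in $Z$.

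By the pigeonhole principle, $\binom t2$ of the shortened fans end in the same $t$-element set $B\subseteq Z$. They are disjoint outside $B$. Using one of them for each pair in $B$, we obtain a $(\le2r)$-subdivision of $K_t$, a contradiction. ∎

### 2.3 Recursion Schemes

An *ordinary recursion scheme* is a finite system of simply typed recursive equations over a ground type $o$, with constants of types $o\to\dots\to o$ and a start symbol of type $o$. Right-hand sides may contain λ-abstractions. The scheme generates the Böhm tree of its start symbol, in which subterms without head normal form become special leaves.

**Theorem 2.4** ([Ong 2006]; see [Parys 2020] for this format). *Given an ordinary recursion scheme and a monadic second-order sentence, it is decidable whether the generated tree satisfies the sentence.*

## 3. Higher-Order Equational Structures

We add a type $\iota$ of elements, which occurs only in argument position. Thus the types are $\iota$ and those given by $\tau::=o\mid\iota\to\tau\mid\tau\to\tau$. The only terms of type $\iota$ are variables.

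**Definition 3.1.** A *scheme over the signature $\sigma$* is a finite system of simply typed equations $F\,x_1\cdots x_m=t$ with $t$ of type $o$, one for each nonterminal $F$, together with a start symbol of type $o$. The available constants are

$$\emptyset:o,\qquad \oplus:o\to o\to o,\qquad \nu:(\iota\to o)\to o,\qquad R:\iota\to\dots\to\iota\to o\quad(R\in\sigma),$$

where $R$ takes as many arguments as its arity. We write $\nu x.\,t$ for $\nu(\lambda x.\,t)$.

The Böhm tree of a scheme $\mathcal G$ has inner nodes $\oplus$ and $\nu x$, and leaves $\emptyset$ and $R\,x_1\cdots x_a$. Subterms without head normal form are read as $\emptyset$.

The *generated structure* $\mathfrak A(\mathcal G)$ has the $\nu$-nodes as its elements. Each leaf $R\,x_1\cdots x_a$ puts the tuple of the binders of $x_1,\dots,x_a$ into $R$. Structures of this form are called *higher-order equational*.

If all parameters have type $\iota$, the equations are hyperedge replacement rules. With higher types, a single parameter can hold unboundedly many elements. Note also that a tuple may be declared many times.

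**Example 3.2.** Consider a closed λY-term $M$ of type $o$ over tree constructors $a:o^k\to o$ and binding constructors $b:(o\to o)\to o$. Its *Böhm tree with binders* has node labels, child relations $S_i$, and an edge $B$ from each variable occurrence to its binder. To generate this structure, replace $o$ by $\iota\to o$ and substitute

$$a\mapsto\lambda t_1\cdots t_k\,x.\ P_a\,x\oplus\bigoplus_{i}\nu y.\,(S_i\,x\,y\oplus t_i\,y),$$

$$b\mapsto\lambda f\,x.\ P_b\,x\oplus\nu y.\,\bigl(S_1\,x\,y\oplus f\,(\lambda z.\,B\,z\,x)\,y\bigr).$$

If $M'$ is the resulting term, start with $\nu x.\,M'x$. Uses of the fixpoint combinator are expressed by nonterminals.

**Comparison with Nested Pushdown Trees.** Take a rooted tree in which some edges are *calls* and some are *returns*, such that no path from the root has more returns than calls. Match calls and returns along each branch like brackets. Add a *jump edge* from the source of each call to the target of every matching return. The result is a *nested tree*.

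A 0-stack is a letter, and a $k$-stack is a nonempty sequence of $(k-1)$-stacks. The push of level 1 writes a given letter on the topmost 1-stack. For $k\ge2$, the push of level $k$ duplicates the top entry of the topmost $k$-stack. For $k\geq 1$, the operation $\mathrm{pop}_k$ removes the top entry of the topmost $k$-stack, and is undefined if this is the only entry.

A pushdown system of level $n$ has a finite set $\Delta$ of transitions $(q,a,p,\mathsf{op})$. Such a transition applies in state $q$ with top letter $a$, performs $\mathsf{op}$ and enters state $p$. The *nested pushdown tree* ($n$-NPT) of the system is the tree of runs from the initial configuration. Its edges are labelled by transitions, the calls are the pushes of level $n$, and the returns are the operations $\mathrm{pop}_n$ [Kartzow 2012].

**Proposition 3.3.** *Every $n$-NPT is effectively higher-order equational.*

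*Proof.* We represent stacks by tuples of continuations, following Knapik et al. [2002]. Set $\tau_n=\iota\to o$ and $\tau_{k-1}=\tau_k^{\Delta}\to\tau_k$, where $\tau_k^\Delta$ stands for one argument per transition. Let $\bar f=\bar f_1\cdots\bar f_n$, where $\bar f_k=(f_{k,\delta})_{\delta\in\Delta}$ has entries of type $\tau_k$. With $p$ the target state of $\delta$, the equations are

$$G_{\delta,a}\,\bar f\,x=\nu y.\,(R_\delta\,x\,y\oplus F_{p,a}\,\bar f\,y),$$

$$H_{\delta,a}\,z\,\bar f\,x=\nu y.\,(R_\delta\,x\,y\oplus J\,z\,y\oplus F_{p,a}\,\bar f\,y),$$

$$F_{q,a}\,\bar f\,x=\bigoplus_{\delta=(q,a,p,\mathsf{op})}t_\delta\,x .$$

If $\delta$ performs $\mathrm{pop}_k$, set $t_\delta=f_{k,\delta}\,\bar f_{k+1}\cdots\bar f_n$. If $\delta$ performs a push of level $k$ that leaves the letter $b$ on top, set

$$t_\delta=G_{\delta,b}\,\bar f_1\cdots\bar f_{k-1}\,\bar g\,\bar f_{k+1}\cdots\bar f_n .$$

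Here $g_\varepsilon=G_{\varepsilon,a}\,\bar f_1\cdots\bar f_k$ for $k<n$, and $g_\varepsilon=H_{\varepsilon,a}\,x\,\bar f$ for $k=n$. The start symbol creates the root $x$ and calls $F$ for the initial state and letter, with continuations that constantly return $\emptyset$.

Induction on runs shows that the node $x$ of a run ending in state $q$ with top letter $a$ is expanded by $F_{q,a}\,\bar f\,x$, with the following invariant. If $\mathrm{pop}_k$ is undefined, the entries of $\bar f_k$ constantly return $\emptyset$. Otherwise $f_{k,\varepsilon}=G_{\varepsilon,a'}\,\bar f'_1\cdots\bar f'_k$, where $a',\bar f'_1,\dots,\bar f'_k$ represent, in the same recursive way, the topmost $k$-stack after the pop. For $k=n$, the head $G_{\varepsilon,a'}$ is replaced by $H_{\varepsilon,a'}\,z$, where $z$ is the source of the last pending call. Hence the relations $R_\delta$ are the tree edges and $J$ is the jump relation. ∎

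**Lemma 3.4.** *Every nested tree is nowhere dense.*

*Proof.* Let $h(v)$ be the number of calls pending at $v$. Along every edge, $h$ changes by at most one, and jump edges preserve it.

Given a $(\le r)$-subdivision of $K_t$, choose a branch vertex $x$ whose subtree contains no other branch vertex. The $t-1$ paths starting at $x$ leave this subtree at distinct proper ancestors $z$ of $x$. Such a $z$ is the parent of $x$, or the unique jump predecessor of $x$, or the source of a call pending at $x$.

In the last case the path reaches $z$ within $r$ steps, so $h(z)\ge h(x)-r$. The sources of the pending calls have the distinct heights $0,\dots,h(x)-1$. Therefore $t-1\le r+2$. ∎

We can now state the main results.

**Theorem 3.5.** *There is an algorithm that takes a scheme $\mathcal G$ and a first-order sentence $\varphi$, and has the following properties. Whenever it terminates, it correctly reports whether $\mathfrak A(\mathcal G)\models\varphi$. It terminates whenever $\mathfrak A(\mathcal G)$ is nowhere dense.*

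**Theorem 3.6.** *Let $\mathcal C$ be a class of finite graphs closed under isomorphism and subgraphs.*

1. *If $\mathcal C$ is nowhere dense, first-order model checking is decidable for the schemes that generate structures over $\mathcal C$.*
2. *Otherwise, some higher-order equational structure over $\mathcal C$ first-order interprets $(\mathbb N,+,\cdot)$.*

The second theorem concerns classes. An individual structure that is not nowhere dense may well have a decidable theory.

### 3.1 Towards Model Checking on Nowhere Dense Structures

The Böhm tree orders the elements by their creation. An ordinary scheme can guess, at each $\nu$-node, whether to attach a mark to the new element, and can carry this mark wherever the element goes. Theorem 2.4 then evaluates a quantifier over the descendants of an element already marked. It does not evaluate a quantifier over its ancestors, because their marks have already been chosen.

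Consider a union of stars in which each centre is created after its leaves. The sentence "some star has only red leaves" chooses a centre and then returns to earlier elements. We can avoid this as follows. Choose the first leaf of the star and check that its centre has no earlier neighbour. This leaf determines the centre, so we can quantify over the remaining leaves *before* reaching the centre.

In general, a large fan onto the past takes the place of the first leaf. An element with such a fan is determined, up to finitely many choices, by the ends of the fan. An element without one has few short connections to the past. We use this alternative at all radii at once by comparing two models of a first-order theory.

### 3.2 Outline of the Proof Details

Section 4 defines *forward formulas* and proves that they are decidable on all generated structures. Section 5 studies extensions $\mathfrak M\subseteq\mathfrak N$ of sparse models that preserve forward formulas. It shows that the elements of $\mathfrak M$ adjacent to a connected new part are determined by elements above that part. Section 6 uses this to copy new parts into $\mathfrak M$, and derives the normal form.

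## 4. Forward Formulas

In Sections 4–6, every signature $\sigma$ contains a distinguished binary symbol $E$. Paths, neighbours, distances and fans refer to $E$, ignoring loops. We also use a binary symbol $\preceq$ and a constant $0$. A *$\sigma$-formula* mentions neither of these two. We read $u\preceq v$ as "$u$ is an ancestor of $v$", and comparisons with a tuple apply to each entry.

**Definition 4.1.** The theory $\mathrm{Ax}(\sigma)$ consists of the following axioms.

- **(A1)** $\preceq$ is a partial order with least element $0$, and the ancestors of each element are linearly ordered.
- **(A2)** $E$ is symmetric, adjacent elements are comparable, and distinct entries of a tuple in any relation of $\sigma$ are adjacent.
- **(A3)** Every nonempty set that is definable with parameters has a minimal element.

For a function $\kappa$ on the positive integers with positive values, $\mathrm{Ax}(\sigma,\kappa)$ additionally contains $\mathrm{Sp}(r,\kappa(r))$ for all $r$.

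Every scheme $\mathcal G$ yields a model of these axioms (A1)–(A3) as follows. Take fresh symbols $V$ and $E$. Let each $\nu x$ also declare $V\,x$, and let each $R\,x_1\cdots x_a$ also declare $E\,x_i\,x_j$ for all $i\ne j$. Finally, precede the start symbol by one extra $\nu$, which creates an element $0$ outside $V$.

Let $\mathfrak A^+(\mathcal G)$ be the structure generated by the modified scheme, with the ancestor order of its $\nu$-nodes. The binders of a leaf lie on one branch, so (A2) holds. Axioms (A1) and (A3) are clear. We recover $\mathfrak A(\mathcal G)$ by restricting to $V$. The graph $E$ is the Gaifman graph of $\mathfrak A(\mathcal G)$ together with an isolated vertex.

**Definition 4.2.** Set

$$\mathrm{Gap}(a,b,v)\ :=\ a\prec b\preceq v\ \wedge\ \exists z\,\bigl(a\prec z\prec b\wedge E(z,v)\bigr).$$

The *forward formulas* form the smallest class that contains all atoms over $\sigma\cup\{\preceq,0\}$ and all instances of $\mathrm{Gap}$, is closed under Boolean connectives, and is closed under the following rule. If $\theta$ is forward, with free variables among $\bar z,u,\bar y$, then

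$$\bar z\preceq u\ \wedge\ \exists\bar y\,(u\prec\bar y\wedge\theta)\tag{1}$$

is forward. Here $u$ is a variable or $0$.

**Remark 4.3.** Modulo (A1), we may use $u\preceq\bar y$ in (1), by distinguishing which entries of $\bar y$ equal $u$. In particular, every sentence $\exists\bar y\,\theta$ with $\theta$ forward is equivalent to a forward sentence. So is each $\mathrm{Sp}(r,k)$.

**Proposition 4.4.** *Given any scheme $\mathcal G$ and a forward sentence, it is decidable whether the sentence holds in $\mathfrak A^+(\mathcal G)$.*

*Proof.* Assume that no variable is bound twice in the sentence. Let $X$ consist of its variables and $0$. We call the members of $X$ *marks*.

*The marked tree.* We transform the Böhm tree of the modified scheme from the root downwards, keeping track of the set $H$ of marks used so far on the current path. A node $\nu x$ becomes a *choice node*, with one child for each $K\subseteq X\setminus H$. This child is a *vertex node* labelled $K$. Below it we continue with the body of $\nu x$ and with the set $H\cup K$, and we give $x$ the *colour* $(K,H)$. A leaf $R\,\bar x$ is labelled by $R$ and the colours of its arguments.

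Each mark occurs in at most one vertex label on any path. Each vertex node $\alpha$ is a copy of an element $\pi(\alpha)$ of $\mathfrak A^+(\mathcal G)$.

An ordinary scheme generates this tree. Code a member of a finite set $C$ by the corresponding projection of type $o^{|C|}\to o$, so that applying a code performs a case distinction. Replace $\iota$ by the type of codes of colours. Replace $o$ by $\gamma\to o$, where $\gamma$ is the type of codes of subsets of $X$. Then substitute

$$\nu\ \mapsto\ \lambda f\,h.\ h\,\Bigl(\mathsf{choice}_H\bigl(\mathsf{vertex}_K\,(f\,\ulcorner(K,H)\urcorner\,\ulcorner H\cup K\urcorner)\bigr)_{K\subseteq X\setminus H}\Bigr)_{H\subseteq X}.$$

The term for $\oplus$ creates a binary node and passes $h$ to both arguments. The term for $\emptyset$ creates a leaf. The term for $R$ selects a leaf by case distinction on its arguments. Head reduction in the new scheme simulates head reduction in the old one, so it generates the marked tree.

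*The translation.* Let $\theta$ be a subformula. Assign vertex nodes $\alpha_x$ to its free variables, and let $\alpha_0$ be the child of the root labelled $\{0\}$. Call this assignment *coherent for $\theta$* if

- the label of each $\alpha_x$ contains $x$,
- no variable bound within $\theta$ occurs in a label on the path to any $\alpha_x$, and
- no two of these paths, including the path to $\alpha_0$, part at a choice node.

Coherence is first-order definable from the labels and the ancestor order. We construct a formula $\theta^*$ that holds of a coherent assignment if and only if $\theta$ holds of its image under $\pi$.

On a coherent assignment, $\pi$ preserves and reflects $=$ and $\preceq$. So we leave these atoms unchanged.

We translate $R(x_1,\dots,x_a)$ into: "below all the $\alpha_{x_i}$ there is an $R$-leaf whose $i$-th colour $(K_i,H_i)$ satisfies $x_i\in K_i$, for each $i$". As marks are unique on paths, such a leaf declares the required tuple. Conversely, if the tuple is declared, the $\alpha_{x_i}$ lie on one path. We can extend this path by empty labels to a copy of the declaring leaf.

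We translate $\mathrm{Gap}(a,b,v)$ into: "$\alpha_a\prec\alpha_b\preceq\alpha_v$, and below $\alpha_v$ there is an $E$-leaf with colours $(K,H)$ and $(K',H')$ such that $v\in K'$, $a\in H$ and $b\notin K\cup H$". The last two conditions say that the binder of the first argument lies strictly between $\alpha_a$ and $\alpha_b$. Correctness follows as for $R$.

Boolean connectives are unchanged. Formula (1) is translated into

$$\bar z\preceq u\ \wedge\ \exists\bar y\,\bigl(u\prec\bar y\wedge\text{“coherent for }\theta\text{”}\wedge\theta^*\bigr).$$

Witnesses of this formula project to witnesses of (1). Conversely, let $\bar b$ witness (1). Walk from $\alpha_u$ towards each entry of $\bar b$. At the choice node of an element $e$, select the set of those variables of $\bar y$ whose value is $e$. These marks are still available, by coherence. All nodes assigned to $\bar z$ lie on the path to $\alpha_u$, so the resulting assignment is coherent for $\theta$.

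Finally, apply Theorem 2.4 to the translated sentence. ∎

## 5. Anchored Elements

### 5.1 Definition and Basic Observations

**Lemma 5.1.** *The following hold in every model of $\mathrm{Ax}(\sigma)$.*

1. *Every neighbour of an element $b\succeq u$ is comparable with $u$.*
2. *Every nonempty connected definable set $C$ has a least element $c$, and all neighbours of $C$ are comparable with $c$.*

*Proof.* A neighbour of $b$ is either a descendant of $b$, or an ancestor of $b$ like $u$ itself. This gives (1). For (2), take a minimal $c\in C$. By (1) and minimality, a path within $C$ that starts at $c$ only visits descendants of $c$. So $c$ is least, and (1) applies to the neighbours. ∎

A *forward extension* is a pair $\mathfrak M\subseteq\mathfrak N$ of models of $\mathrm{Ax}(\sigma,\kappa)$ that agree on every forward formula with parameters from $\mathfrak M$. We fix such a pair for the rest of this section. Elements of its smaller universe $M$ are *old*, and all other elements are *new*.

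**Definition 5.2.** Let $u$ and $v$ be old. We say that $v$ is *anchored at $u$* if either $v\preceq u$, or $u\prec v$ and, for some $r$, the structure $\mathfrak M$ contains an $r$-fan from $v$ onto a set of $\kappa(r)$ elements $\preceq u$.

If $v$ is anchored at $u$, then it is also anchored at every old $u'\succeq u$ that is comparable with $v$.

Rule (1) only permits parameters that are ancestors of $u$. The next lemma shows that anchored parameters are just as good.

**Lemma 5.3.** *Let all entries of $\bar s$ be anchored at $u$, and let $\theta$ be forward. If $\exists\bar y\,(u\preceq\bar y\wedge\theta(\bar s,\bar y))$ holds in $\mathfrak N$, then it holds in $\mathfrak M$.*

*Proof.* Let $\bar v$ list the entries of $\bar s$ that are $\succ u$. For each $v_i$, take an $r_i$-fan as in Definition 5.2, and cut every path at its first vertex $\preceq u$. By Lemma 5.1, this gives a fan onto a set $A_i$ of $\kappa(r_i)$ old elements $\preceq u$, whose inner vertices are all $\succ u$.

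Let $\psi(\bar v')$ say the following:

- $u\prec\bar v'$;
- each $v_i'$ has an $r_i$-fan onto $A_i$ whose inner vertices are $\succ u$;
- some $\bar y\succeq u$ satisfies $\theta$, with $\bar v'$ in place of $\bar v$.

Then $\psi$ has the form $\exists\bar w\,(u\preceq\bar w\wedge\theta')$ with $\theta'$ forward. All its parameters are old and $\preceq u$. In particular, its solutions in $\mathfrak M$ remain solutions in $\mathfrak N$.

By the sparsity axioms, $\psi$ has finitely many solutions in $\mathfrak N$, say $m$. The statement that there are at least $m$ solutions is a forward formula in these parameters. It therefore holds in $\mathfrak M$, and so both models have the same solutions. Since $\bar v$ is a solution in $\mathfrak N$, it is one in $\mathfrak M$. ∎

The following lemma is the central step of the proof.

**Lemma 5.4.** *Let $v$ be old, and let $c\prec v$ be new. Assume that there is a path from $v$ to $c$ on which only $v$ is old. Then $v$ is anchored at some old $u\prec c$.*

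*Proof.* Let $r$ be the length of the path, and set $k=\kappa(r)$. We choose an old $u\preceq v$ and an $r$-fan $F$ in $\mathfrak M$ as follows.

- Suppose that $\mathfrak M$ has no $r$-fan of size $k+1$ from $v$ onto ancestors of $v$. Set $u=v$, and let $F$ be a largest such fan, possibly empty.
- Otherwise, use (A3) to choose the least $u\preceq v$ such that $\mathfrak M$ has an $r$-fan of size $k+1$ from $v$ onto elements $\preceq u$. By minimality, $u$ is one of its ends, so $u\prec v$. Obtain $F$ by removing the path to $u$.

In both cases $v$ is anchored at $u$, and

$$F\text{ has maximum size among the }r\text{-fans in }\mathfrak M\text{ from }v\text{ onto elements}\prec u.\tag{2}$$

By cutting paths, we may assume that all inner vertices of $F$ are $\succeq u$. Let $A$ be its set of ends.

The elements $u$ and $c$ are distinct ancestors of $v$. Suppose, for a contradiction, that $c\prec u$. Follow the given path from $v$ to its first vertex $z\prec u$, and let $w\succeq u$ be the preceding vertex.

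Since $z$ is new, it lies strictly between two consecutive members $a\prec b$ of the finite chain $A\cup\{0,u\}$. Hence $\mathrm{Gap}(a,b,w)$ holds in $\mathfrak N$. Moreover, the path meets $F$ only in $v$, because $F$ is old. So $\mathfrak N$ satisfies the following statement.

> There are an $r$-fan from $v$ onto $A$, and a path of length less than $r$ from $v$ to some $w$ that meets the fan only in $v$, such that $\mathrm{Gap}(a,b,w)$ holds. All their vertices outside $A$ are $\succeq u$.

All parameters of this statement are anchored at $u$. By Lemma 5.3, it holds in $\mathfrak M$. The neighbour of $w$ supplied by $\mathrm{Gap}$ is $\prec u$ and does not belong to $A$. Appending it to the path gives an $r$-fan of size $|A|+1$, contrary to (2). ∎

**Corollary 5.5.** *Let $C$ be a nonempty connected definable set of new elements, and let $S$ be a finite set of old neighbours of $C$. There is an old $u$ such that $u\prec c$ for all $c\in C$, and all elements of $S$ are anchored at $u$.*

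*Proof.* Let $c$ be least in $C$. Each $s\in S$ is comparable with $c$. If $s\prec c$, set $u_s=s$. If $c\prec s$, Lemma 5.4 gives an old $u_s\prec c$ at which $s$ is anchored.

Let $u$ be the greatest among $0$ and the $u_s$. Since $u\prec c$, every $s\in S$ is comparable with $u$, and hence anchored at $u$. ∎

### 5.2 Copies of New Elements

Let $\bar c$ enumerate a finite nonempty connected set of new elements, and let $S$ be a finite set of its old neighbours. A *copy of $\bar c$ over $S$* is a tuple that satisfies the same atomic $\sigma$-formulas as $\bar c$, with parameters from $S$.

**Lemma 5.6.** *There are arbitrarily many pairwise disjoint old copies of $\bar c$ over $S$.*

*Proof.* Take $u$ from Corollary 5.5. Suppose that $\mathfrak M$ contains $m$ disjoint copies with entries $\succ u$. Together with $\bar c$, they form $m+1$ such copies in $\mathfrak N$. By Lemma 5.3, $\mathfrak M$ also contains $m+1$. The claim follows by induction. ∎

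**Lemma 5.7.**

1. *Let $a,b$ be old, and let $S$ be a finite set of old elements. If $\mathfrak N-S$ contains a path of length at most $d$ from $a$ to $b$, then so does $\mathfrak M-S$. The same holds for paths from $a$ to some element of a given unary relation of $\sigma$.*
2. *Let $C$ be a ball of finite radius around finitely many new elements, computed in $\mathfrak N-M$. Then $C$ has only finitely many old neighbours.*

*Proof.* (1) Consider a maximal segment of new vertices on the path. By Lemma 5.6, it has an old copy over its neighbours on the path, and we can choose this copy disjoint from $S$. Replacing all such segments yields a walk of the same length in $\mathfrak M-S$.

(2) It suffices to treat one centre. Let $d$ be the radius, and suppose that there are infinitely many old neighbours. Take a breadth-first spanning tree of $C$, and attach each old neighbour as a leaf to one adjacent vertex. Keep only the paths from the root to these leaves.

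The resulting tree is infinite and has depth at most $d+1$. So some new vertex has infinitely many children. From this vertex we obtain a $(d+1)$-fan onto a set $A$ of $\kappa(d+1)$ old elements, whose other vertices are all new. By Lemma 5.6, $\mathfrak M$ has arbitrarily many centres of $(d+1)$-fans onto $A$. This contradicts the sparsity axioms. ∎

## 6. The Forward Normal Form

In this section we prove the following theorem. It applies to every nowhere dense structure with a well-founded tree order satisfying (A2), whether or not a scheme generates it.

**Theorem 6.1.** *Modulo $\mathrm{Ax}(\sigma,\kappa)$, every $\sigma$-formula is equivalent to a formula $\exists\bar y\,\theta$ with $\theta$ forward. In particular, every $\sigma$-sentence is equivalent to a forward sentence.*

Call a formula *absolute* for $\mathrm{Ax}(\sigma,\kappa)$ if, in every forward extension, both models agree on it for all old tuples. Add a relation symbol for each forward formula, together with its defining axiom. In the expanded theory, extensions are exactly the forward extensions. Theorem 2.1 therefore gives:

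$$\text{every absolute formula is equivalent to some }\exists\bar y\,\theta\text{ with }\theta\text{ forward.}\tag{3}$$

So it suffices to prove that all $\sigma$-formulas are absolute. We prepare the induction with two lemmas. The first keeps the witnesses in (3) inside a chosen subtree. The second exchanges distant tuples that look alike.

### 6.1 Restriction to Cones

Let $\mathfrak B\models\mathrm{Ax}(\sigma,\kappa)$, and let $\bar p$ be a chain $0=p_0\prec\dots\prec p_m=u$. The *cone* $\mathfrak B[\bar p]$ is the substructure induced on

$$D=\{p_0,\dots,p_m\}\cup\{b:b\succ u\},$$

expanded by a fresh unary relation $O$. This relation contains those $b\succ u$ that have a neighbour outside $D$ in $\mathfrak B$.

The cone is definable in $\mathfrak B$, and its graph is a subgraph of that of $\mathfrak B$. Hence it is a model of $\mathrm{Ax}(\sigma\cup\{O\},\kappa)$.

**Lemma 6.2.** *For each $m$ and each forward formula $\theta(\bar x)$ over $\sigma\cup\{O\}$, there is a forward formula $\theta^\flat$ over $\sigma$ such that, for all $\mathfrak B$, $\bar p$ and $\bar b$ in the cone,*

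$$\mathfrak B[\bar p]\models\theta(\bar b)\quad\Longleftrightarrow\quad\mathfrak B\models\theta^\flat(\bar b,\bar p).$$

*Proof.* By Lemma 5.1, the atom $O(v)$ translates into $u\prec v\wedge\bigvee_{i<m}\mathrm{Gap}(p_i,p_{i+1},v)$. The other atoms are unchanged.

The formula $\mathrm{Gap}(a,b,v)$ translates into the conjunction of $a\prec b\preceq v$ and

$$\bigvee_{i\le m}\bigl(a\prec p_i\prec b\wedge E(p_i,v)\bigr)\ \vee\ \bigl(u\preceq a\wedge\mathrm{Gap}(a,b,v)\bigr)\ \vee\ \bigl(a\prec u\wedge\mathrm{Gap}(u,b,v)\bigr).$$

Now consider $\bar z\preceq w\wedge\exists\bar y\,(w\prec\bar y\wedge\theta)$. We distinguish two cases by a quantifier-free test.

- If $u\preceq w$, all witnesses lie in $D$, and $\bar p\preceq w$. We replace $\theta$ by $\theta^\flat$ and add $\bar p$ to $\bar z$.
- If $w\prec u$, then $\bar z$, $w$ and $\bar p$ are all $\preceq u$. Each witness is some $p_i$ or is $\succ u$. We take the disjunction over these possibilities, and quantify the witnesses of the second kind by rule (1) at $u$. ∎

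**Corollary 6.3.** *Let $\mathfrak M\subseteq\mathfrak N$ be a forward extension, and let $\bar p$ be old. Then $\mathfrak M[\bar p]\subseteq\mathfrak N[\bar p]$ is a forward extension. Moreover, let $\bar s$ be a tuple in $\mathfrak M[\bar p]$ whose entries are anchored at $u$ in $\mathfrak M$, and let $\chi(\bar y,\bar s)$ be absolute for $\mathrm{Ax}(\sigma\cup\{O\},\kappa)$. If $\chi$ has a solution in $\mathfrak N[\bar p]$, then it has an old solution there.*

*Proof.* The first claim is immediate from Lemma 6.2.

For the second, use (3) to write $\chi$ as $\exists\bar w\,\theta$ with $\theta$ forward. Take witnesses $\bar y,\bar w$ in $\mathfrak N[\bar p]$, and treat those among the $p_i$ as parameters. The others are $\succ u$. Lemma 5.3, applied to $\theta^\flat$, provides witnesses in $\mathfrak M[\bar p]$. These are also witnesses in $\mathfrak N[\bar p]$. ∎

### 6.2 Exchange of Distant Tuples

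The next lemma is a locality argument of a standard kind; compare the use of local types by Dreier et al. [2023]. We need a version that does not increase the depth of formulas.

**Lemma 6.4.** *Let $\ell\ge1$ and $\rho=(\ell+1)^n$. Let $\mathfrak B\models\mathrm{Ax}(\sigma)$, let $\bar s$ enumerate a finite set $S$, and measure distances in $\mathfrak B-S$. Assume the following.*

- *The tuples $\bar c$ and $\bar c'$ lie outside $S$ and have distance greater than $2\rho$.*
- *The set $D$ contains $S$ and the $\rho$-balls around $\bar c$ and $\bar c'$.*
- *No entry of $\bar d$ lies in these balls.*
- *The tuples $\bar c\bar s$ and $\bar c'\bar s$ satisfy the same $(n,\ell\rho)$-formulas over $\sigma$ in the substructure induced on $D$.*

*Then $\bar c\bar d$ and $\bar c'\bar d$ satisfy the same $(n,\ell)$-formulas over $\sigma$ in $\mathfrak B$.*

*Proof.* Duplicator conducts two auxiliary plays on $D$, using winning strategies. The first starts from $(\bar c\bar s,\bar c'\bar s)$, and the second from $(\bar c'\bar s,\bar c\bar s)$.

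When $j$ rounds remain, she has a number $\lambda$ with $\lambda+(\ell+1)^j\le\rho$. She ensures that each pair $(b,b')$ of the main play is of one of three kinds.

1. It occurs in the first auxiliary play, $b$ is within distance $\lambda$ of $\bar c$, and $b'$ is within distance $\lambda$ of $\bar c'$.
2. It occurs in the second auxiliary play, $b$ is within distance $\lambda$ of $\bar c'$, and $b'$ is within distance $\lambda$ of $\bar c$.
3. We have $b=b'$, and this element is in $S$ or has distance greater than $\lambda+(\ell+1)^j$ from $\bar c\bar c'$.

Initially, this holds with $\lambda=0$.

Let Spoiler choose up to $\ell$ elements, and set $\delta=(\ell+1)^{j-1}$. Among the $\ell+1$ intervals $(\lambda+t\delta,\lambda+(t+1)\delta]$ with $0\le t\le\ell$, one does not contain the distance from $\bar c\bar c'$ of any chosen element. Duplicator takes its left end as the new $\lambda$.

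She copies the chosen elements that lie in $S$ or beyond this interval. Each other element is near exactly one of $\bar c$ and $\bar c'$. She submits it to the corresponding auxiliary play, together with a shortest path to that tuple. This takes one round in each auxiliary play, with at most $\ell\rho$ elements. The answers preserve these paths and avoid $S$, so they satisfy the distance bounds. The invariant is restored.

At the end, $\lambda+1\le\rho$. On either side, elements outside $S$ that belong to different kinds are therefore distinct and nonadjacent. By (A2), the entries outside $S$ of any related tuple belong to a single kind. On each kind, together with the identity on $S$, the map is a partial isomorphism. Hence Duplicator wins. ∎

### 6.3 Construction of Old Witnesses

*Proof of Theorem 6.1.* We show by induction on $n$, simultaneously for all $\sigma$ and $\kappa$, that $\sigma$-formulas of depth at most $n$ are absolute. This is clear for $n=0$.

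Assume the claim for $n$. Let $\mathfrak M\subseteq\mathfrak N$ be a forward extension, let $\varphi(\bar x,\bar z)$ be an $(n,\ell)$-formula with $\ell\geq1$, and let $\bar a$ be old. By the induction hypothesis, it suffices to prove the following: if $\varphi(\bar x,\bar a)$ has a solution in $\mathfrak N$, then it has an old solution there.

Take a solution $\bar e$ with a new entry. Choose a connected component of $\mathfrak N-M$ that meets $\bar e$. Let $\bar c$ enumerate a finite connected subset of this component containing all entries of $\bar e$ that lie in it. Let $\bar d$ list the remaining entries of $\bar e\bar a$.

We will find an old tuple $\bar c'$ such that $\bar c\bar d$ and $\bar c'\bar d$ satisfy the same $(n,\ell)$-formulas in $\mathfrak N$. This yields a solution with fewer new entries, and repeating the step yields an old one.

*Step 1: choosing a cone.* Set $\rho=(\ell+1)^n$. Let $C$ be the $2\rho$-ball around $\bar c$ in $\mathfrak N-M$, and let $S_0$ be the set of its old neighbours. By Lemma 5.7(2), $S_0$ is finite.

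A path of length at most $2\rho$ from $\bar c$ that avoids $S_0$ contains no old vertex. Hence $C$ is also the $2\rho$-ball around $\bar c$ in $\mathfrak N-S_0$. In particular, $C$ is definable. It is also connected.

Corollary 5.5 gives an old $u$ such that all of $C$ is $\succ u$ and all of $S_0$ is anchored at $u$. Set $S=S_0\cup\{0,u\}$, and enumerate $S$ as $\bar s$. Let $\bar p$ be the chain of those elements of $S$ that are $\preceq u$. The cone $\mathfrak N[\bar p]$ has universe $D=S\cup\{b:b\succ u\}$.

From now on we measure distances in $\mathfrak N-S$. The $2\rho$-ball around $\bar c$ is still $C$.

*Step 2: describing twins.* Call a tuple $\bar b$ in $D\setminus S$ a *twin* if

- (a) its $2\rho$-ball is contained in $D$, and
- (b) $\bar b\bar s$ and $\bar c\bar s$ satisfy the same $(n,\ell\rho)$-formulas over $\sigma$ in the cone.

Then $\bar c$ is a twin. Call two twins *apart* if their distance exceeds $2\rho$.

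These conditions can be expressed in the cone. Condition (a) says that no path of length less than $2\rho$ in $\mathfrak N[\bar p]-S$ leads from $\bar b$ to $O$. Given (a), two tuples are apart if and only if no path of length at most $2\rho$ joins them in $\mathfrak N[\bar p]-S$. By Lemma 5.7(1), the formulas expressing the existence of these paths are absolute for $\mathrm{Ax}(\sigma\cup\{O\},\kappa)$. Condition (b) is expressed by one formula of depth at most $n$, which is absolute by the induction hypothesis.

Thus, for each $m$, an absolute formula $\chi_m(\bar y_1,\dots,\bar y_m,\bar s)$ says in $\mathfrak N[\bar p]$ that $\bar y_1,\dots,\bar y_m$ are twins that are pairwise apart.

*Step 3: finding many old twins.* Suppose that we have $m$ old twins that are pairwise apart. Each of them is apart from $\bar c$, because $C$ contains only new elements. So $\chi_{m+1}$ has a solution in $\mathfrak N[\bar p]$. By Corollary 6.3, it has an old solution.

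Starting with $m=0$, we obtain arbitrarily many old twins that are pairwise apart.

*Step 4: exchanging.* Each entry of $\bar d$ lies in the $\rho$-ball of at most one of these twins. So there is an old twin $\bar c'$ whose $\rho$-ball avoids $\bar d$.

The set $C$ also avoids $\bar d$, since each entry of $\bar d$ is old or lies in another component of $\mathfrak N-M$. Finally, $\bar c'$ is apart from $\bar c$. Lemma 6.4 shows that $\bar c'$ is as required.

This completes the induction. The theorem follows from (3) and Remark 4.3. ∎

## 7. FO Model Checking Algorithm for Nowhere Dense Equational Structures

*Proof of Theorem 3.5.* On input $\mathcal G$ and $\varphi$, proceed as follows.

1. Pass to $\mathfrak A^+(\mathcal G)$, with signature $\sigma$. Let $\varphi^V$ be the relativisation of $\varphi$ to $V$.
2. Let $T$ consist of $\mathrm{Ax}(\sigma)$ and all forward sentences true in $\mathfrak A^+(\mathcal G)$. By Proposition 4.4, this is a decidable set of axioms.
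3. Enumerate the first-order consequences of $T$. Accept if $\varphi^V$ appears, and reject if $\neg\varphi^V$ appears.

Since $\mathfrak A^+(\mathcal G)\models T$, every answer is correct.

Now assume that $\mathfrak A(\mathcal G)$ is nowhere dense. By Lemma 2.3, there is a $\kappa$ with $\mathfrak A^+(\mathcal G)\models\mathrm{Ax}(\sigma,\kappa)$. By Remark 4.3, $T$ implies all these axioms. Theorem 6.1 then shows that $T$ proves $\varphi^V$ equivalent to a forward sentence. This sentence or its negation belongs to $T$. By the completeness theorem, the search terminates. ∎

**Corollary 7.1.** *First-order model checking is decidable on each of the following classes.*

1. *Nested pushdown trees of all levels, with the level part of the input.*
2. *Nested trees generated by schemes.*
3. *Higher-order equational structures whose Gaifman graph excludes some finite graph as a topological minor. This includes those that are planar, have bounded degree, or exclude a minor.*
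4. *Nowhere dense Böhm trees with binders as in Example 3.2. This includes those with a uniform bound on the number of occurrences of a bound variable.*

*Proof.* Items (1) and (2) follow from Proposition 3.3 and Lemma 3.4. The graphs in (3) contain no subdivision of some $K_t$, so they are nowhere dense. For (4), use Example 3.2, and note that a bound on occurrences bounds the degree. ∎

### 7.1 Optimality of the Assumptions

*Proof of Theorem 3.6.* Part (1) follows from Theorem 3.5.

For part (2), there is an $r$ such that $\mathcal C$ contains a $(\le r)$-subdivision of every clique. Apply Ramsey's theorem to the path lengths. This gives a $d\le r$ such that $\mathcal C$ contains the exact $d$-subdivision of every finite graph.

Use three binary symbols $R_1,R_2,R_3$. Let $P_i\,x\,y$ create a directed $R_i$-path of length $2d$ from $x$ to $y$, with fresh inner vertices. Consider the following scheme, where $f,g:\iota\to o$ and $L:(\iota\to o)\to o$.

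$$\begin{aligned}
\mathit{Start}&=A\,(\lambda f.\,\emptyset),\\
A\,L&=\bigl(\nu a.\,A\,(\lambda f.\,f\,a\oplus L\,f)\bigr)\oplus B\,L\,(\lambda x.\,\emptyset),\\
B\,L\,g&=(\nu x.\,g\,x)\oplus L\,\bigl(\lambda a.\,L\,(\lambda b.\,B\,L\,(\lambda x.\,W\,x\,a\,b\oplus g\,x))\bigr),\\
W\,x\,a\,b&=\nu t.\,(P_1\,t\,x\oplus P_2\,t\,a\oplus P_3\,t\,b).
\end{aligned}$$

The Gaifman graph is the exact $2d$-subdivision of a loopless multigraph. It is therefore the exact $d$-subdivision of a simple graph, and the structure is over $\mathcal C$.

The nonterminal $A$ creates infinitely many *atoms*, and $L$ applies its argument to each atom created so far. For every finite list of pairs of these atoms, $B$ creates an element $x$ and calls $W\,x\,a\,b$ for exactly the listed pairs.

Let $W_x$ be the set of pairs $(a,b)$ for which $W\,x\,a\,b$ is called. The relation $(a,b)\in W_x$ is first-order definable from the three paths. Every $W_x$ is a finite binary relation on atoms, and every such relation occurs. Thus first-order logic can quantify over finite sets of atoms, and over functions between them.

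Represent a natural number by any $x$ for which the domain of $W_x$ has that size. Equality of numbers is expressed by the existence of a bijection, and addition by a partition. Moreover, $|Z|=|X|\cdot|Y|$ holds if and only if there are functions $Z\to X$ and $Z\to Y$ that attain each pair of values exactly once. This interprets $(\mathbb N,+,\cdot)$. ∎

No generated structure has a harder theory than this one. Its universe and relations are recursively enumerable, so its theory reduces to true arithmetic.

The logic cannot be replaced by monadic second-order logic, which is undecidable already on nested pushdown trees of level 1 [Alur et al. 2006]. Nor can we allow the order of creation in the input formula.

**Proposition 7.2.** *Some scheme generates a structure whose Gaifman graph is a disjoint union of stars, and whose expansion by $\preceq$ has an undecidable first-order theory.*

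*Proof.* With $f:\iota\to o\to o$ and $k:o$, take

$$\begin{aligned}
\mathit{Start}&=A\,(\lambda f\,k.\,k),\\
A\,L&=\bigl(\nu a.\,(P\,a\oplus A\,(\lambda f\,k.\,f\,a\,(L\,f\,k)))\bigr)\oplus B\,L,\\
B\,L&=\nu x.\,\bigl(Q\,x\oplus L\,(\lambda a\,k.\,k\oplus\nu y.\,(R\,y\,a\oplus k))\,(B\,L)\bigr).
\end{aligned}$$

A branch that enters $B$ has created finitely many *columns* in $P$. It then repeatedly creates a *row* in $Q$, followed by *cells* for an arbitrary subset of the columns. Each cell is adjacent only to its column, so the graph is a union of stars.

For a row $v$, consider the rows and columns $\prec v$. Join a row $x$ to a column $a$ if there is a cell $y$ with $R(y,a)$ and $x\prec y\prec v$, such that no row lies between $x$ and $y$. This bipartite graph is first-order definable from $v$, and every finite bipartite graph arises in this way. By Trakhtenbrot's theorem, which holds for bipartite graphs, the theory is undecidable. ∎

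### 7.2 Complexity of the Algorithm

The algorithm searches for proofs, and the normal form is obtained by compactness. Our argument therefore gives no explicit bound on the running time. The algorithm does not need the function $\kappa$ as input, since the sparsity axioms are among the true sentences it enumerates. It also does not decide whether the input structure is nowhere dense, and on other inputs it may run forever.

## 8. Conclusion

We have determined the subgraph-closed classes over which higher-order equational structures admit first-order model checking. They are exactly the nowhere dense classes. The proof separates two tasks. Higher-order model checking evaluates formulas that respect the order of creation, and sparsity shows that these formulas suffice.

Three questions remain open. First, is it decidable whether a given scheme generates a nowhere dense structure? Second, can one give an explicit construction of the forward normal form, with bounds on its size? Third, what happens for classes that are only closed under induced subgraphs? For finite graphs, tractability on such classes is characterised by monadic dependence [Dreier et al. 2026]. Our anchoring argument uses sparsity in an essential way, and we do not know whether the corresponding statement holds for generated structures.
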